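# A sharp power bound on stationary improvements of dividend and reinsurance strategies under a ruin probability constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Yao study a diffusion insurer with a quadratic reinsurance charge and a retention floor $l\in(0,1)$. Their strategy meets a ruin probability constraint by raising the dividend barrier, and it keeps the unconstrained retention rule. Under their parameter assumptions and for a fixed initial reserve, we determine how far its return $V^*$ can be improved by stationary strategies, meaning a constant barrier with an arbitrary Borel feedback retention. The best such return $V$ satisfies
$$V^*\le V\le C\,(V^*)^{\kappa_*},\qquad \kappa_*=\min\Big\{\frac{2\sqrt l}{1+l},\ \Big(\frac{S_1}{S}\Big)^2\Big\},$$
with $C$ independent of the horizon and the risk level. Here $S_1$ is the Sharpe ratio at full retention and $S$ is the largest available Sharpe ratio. In every such model, $\kappa_*$ is the largest exponent that is valid for all discount rates. When the first term is the smaller one, it can be approached only by retention rules that oscillate unboundedly often. We also give a variational formula for the critical exponent at each fixed discount rate.

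**MSC (2020):** Primary 91G05, 93E20; Secondary 60J60, 60F10.

**Keywords:** Ruin probability constraint; Dividend barrier; Retention floor; Periodic retention; Kantorovich constant.

## 1. Introduction

We consider an insurer that chooses reinsurance and dividends to maximize its expected discounted dividends until ruin. Højgaard and Taksar [6] solved this problem for a diffusion reserve with proportional reinsurance. Guo, Liu and Zhou [4] solved it with a quadratic reinsurance charge and a constrained retention. In both cases the retention increases with the reserve and dividends are paid at a barrier.

Paulsen [10] added a solvency test: starting from the barrier, the probability of ruin within time $T$ must be at most $\varepsilon$. He, Hou and Liang [5] combined this test with linear reinsurance, and Liang and Yao [9] with the model of [4]. Transaction costs and random liabilities are treated in [2] and [1].

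In [9] the retention is optimized for each barrier *before* the test is applied. The test therefore moves the barrier and leaves the retention rule unchanged. An insurer could choose both with the test in mind, and we ask how much this can gain. To our knowledge, no sharp bound on the gain has been published.

We find the best possible power bound among stationary strategies, for a fixed initial reserve and under the parameter assumptions of [9]. There are two ways to gain. One is to retain the fraction with the best Sharpe ratio. The other is to alternate between the floor and full retention on thin layers of the reserve axis. In the worst case over discount rates, no combination of these, and no other feedback, gives a better exponent than the better of the two. The upper bound comes from a comparison of ruin probabilities that holds at all horizons simultaneously.

Several tools are borrowed. The representation of a passage time as a sum of exponential variables is classical; see Kent [8]. Theorem 4.1 uses Cramér's change of measure. Inequality (8.2) is a one-dimensional version, with drift, of the variational formulas for Lyapunov exponents of Schroeder [12] and Rueß [11]. The effect of fine layers on a diffusion is familiar from homogenization [3], and $(1+l)^2/(4l)$ is the constant in Kantorovich's inequality [7]. The versions needed here are proved below.

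Section 2 sets up the model, and Section 3 states and interprets the results. Section 4 compares ruin probabilities, and Section 5 evaluates the exponents. Section 6 lists the lemmas, Section 7 proves the main results, and the appendix proves the lemmas.

## 2. Nonlinear mathematical model

With retention $U_t\in[l,1]$, cumulative dividends $L_t$ and a Brownian motion $\mathcal W$, the reserve follows
$$dR_t=(\mu U_t-aU_t^2-\delta)\,dt+\sigma U_t\,d\mathcal W_t-dL_t .$$
Here $\sigma,a>0$ and $\delta=ap^2$, where $p\ge0$ is the reinsurer's preferred level. Ruin occurs at $\tau=\inf\{t:R_t\le0\}$. Throughout we assume
$$0<l<1,\qquad 2a<\mu,\qquad 2\delta<\mu l. \tag{2.1}$$
The last two conditions are those of [9, Section 6 and the proof of Lemma 6.2]. We call $(\mu,a,\delta,\sigma,l)$ *the model*. The discount rate $c>0$ is a separate parameter.

The Sharpe ratio of retention $v$ is $s(v)=(\mu-av-\delta/v)/\sigma$. By (2.1),
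$$|v\,s'(v)|<s(v)\qquad(l\le v\le1). \tag{2.2}$$
The maximum of $s$ is attained at the point $\hat p$ of $[l,1]$ nearest to $p$. Put
$$S=s(\hat p),\qquad S_1=s(1),\qquad \rho=\frac{2\sqrt l}{1+l},\qquad \kappa_*=\min\{\rho,(S_1/S)^2\}.$$

A *profile* is a Borel function $u:[0,b]\to[l,1]$, with $b>0$. The *stationary strategy* $(u,b)$ pays any initial excess over $b$, reflects the reserve at $b$, and uses $U_t=u(R_t)$. The controlled process exists and is unique in law, by a change of scale and time. Write
$$J(x;u,b)=\mathbf E_x\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad \psi(T;u,b)=\mathbf P_b(\tau\le T).$$
The strategy is *feasible* if $\psi(T;u,b)\le\varepsilon$.

Let $U^*$ be the retention rule of [9, Lemma 6.5], and let $b_0$ be the unconstrained optimal barrier. We use only the following facts: $U^*$ takes values in $[l,1]$, is nondecreasing, does not depend on $b,T,\varepsilon$, and equals $1$ beyond a point $x_2$. Define
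$$V^*(x;T,\varepsilon)=\sup\{J(x;U^*,b):\ b\ge b_0,\ (U^*,b)\text{ feasible}\},$$
$$V(x;T,\varepsilon)=\sup\{J(x;u,b):\ (u,b)\text{ feasible}\}.$$
Then $V^*$ is the optimal return of [9, Theorem 3.1], and $V^*\le V$.

For a profile $u$ put
$$q=\frac1{\sigma u},\qquad \gamma=2s(u)q,\qquad y=\int_0^bq,\qquad \Gamma=\int_0^b\gamma .$$
For $\lambda>0$ let $w_\lambda$ be the positive absolutely continuous solution (Lemma 6.1) of
$$w'=2\lambda q^2-\gamma w-w^2,\qquad w(0)=w(b), \tag{2.3}$$
and set
$$A_\lambda(u)=\int_0^bw_\lambda,\qquad B_\lambda(u)=A_\lambda(u)+\Gamma .$$
Lemma 6.2 shows that $A_c$ governs the return and $B_\lambda$ governs the Laplace transform of the ruin time.

Finally, let
$$i(\lambda)=\sqrt{S^2+2\lambda}-S,\qquad j(\lambda)=\sqrt{S^2+2\lambda}+S,$$
and define $i_1,j_1$ in the same way with $S_1$. Then
$$i(\lambda)j(\lambda)=i_1(\lambda)j_1(\lambda)=2\lambda,\qquad 2S_1\le j_1\le j\le (S/S_1)\,j_1 . \tag{2.4}$$
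For $u\equiv1$ we have $A_\lambda=b\,i_1(\lambda)/\sigma$ and $B_\lambda=b\,j_1(\lambda)/\sigma$. We measure other profiles against this one by
$$\Theta(u,\lambda)=\frac{j_1(\lambda)\,A_c(u)}{i_1(c)\,B_\lambda(u)},\qquad \kappa(c)=\inf_{u,\ \lambda>0}\Theta(u,\lambda), \tag{2.5}$$
where the infimum includes profiles of every length.

The letter $C$ denotes positive constants that may change from line to line. They may depend on the model, on $c$ and $x$, and on quantities fixed in the statement or proof. They never depend on $T$, on $\varepsilon$, or on a strategy that is allowed to vary.

## 3. Main result

**Theorem 3.1.** *Fix a model satisfying (2.1) and $x>0$.*

*(i) For every $c>0$ there is $C$ with the following property. For each stationary strategy $(u,b)$ there is $b'\ge b_0$ such that*
$$\psi(T;U^*,b')\le\psi(T;u,b)\ \text{ for all }T>0,\qquad J(x;u,b)\le C\,J(x;U^*,b')^{\kappa_*}. \tag{3.1}$$
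*Consequently, for all $T>0$ and $\varepsilon\in(0,1)$,*
$$V^*(x;T,\varepsilon)\le V(x;T,\varepsilon)\le C\,V^*(x;T,\varepsilon)^{\kappa_*}. \tag{3.2}$$

*(ii) For every $\vartheta>\kappa_*$ there are $c,r>0$ such that*
$$\lim_{T\to\infty}\frac{V(x;T,e^{-rT})}{V^*(x;T,e^{-rT})^{\vartheta}}=\infty. \tag{3.3}$$

This follows from a result for each fixed discount rate.

**Theorem 3.2.** *Fix a model satisfying (2.1) and $x,c>0$.*

*(i) If $0<\vartheta<\kappa(c)$, then (3.1) and (3.2) hold with $\vartheta$ in place of $\kappa_*$.*

*(ii) If $\vartheta>\kappa(c)$, then (3.3) holds for some $r>0$. It is achieved by a single smooth periodic retention rule, with only the barrier depending on $T$.*

*(iii) We have*
$$\kappa_*<\kappa(c)\le\frac{S_1\,j_1(c)}{S\,j(c)},\qquad \lim_{c\to0}\kappa(c)=\Big(\frac{S_1}S\Big)^2,\qquad \lim_{c\to\infty}\kappa(c)=\min\Big\{\rho,\frac{S_1}S\Big\}.$$

The last result shows when oscillation is necessary. Let $\operatorname{Var}$ denote total variation on $[0,b]$.

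**Theorem 3.3.** *Fix a model satisfying (2.1), $x,c>0$ and $0<\vartheta<(S_1/S)^2$. There is $C$ such that, for all $T,\varepsilon$ and every feasible $(u,b)$,*
$$J(x;u,b)\le C\,e^{C\operatorname{Var}(u)}\,V^*(x;T,\varepsilon)^{\vartheta}. \tag{3.4}$$
*Moreover, every feasible $(u,b)$ with $J(x;u,b)\ge (V^*)^{\vartheta}$ satisfies*
$$\operatorname{Var}(u)\ge C^{-1}\log(1/V^*)-C. \tag{3.5}$$

**Economic and financial explanation.**

(1) By (3.1), every stationary strategy can be replaced by a strategy of [9] that is at least as safe at every horizon. Up to a constant, the return is at worst raised to the power $1/\kappa_*$.

(2) For patient shareholders, the best exponent is approached by retaining the constant fraction $\hat p$. This gain comes from the quadratic charge.

(3) For impatient shareholders, layering is a second source of gain. Informally, the paths that earn dividends cross the layers quickly and feel the mean of $1/u$. The slower paths that lead to ruin feel its root mean square. The smallest possible ratio of these two means is $\rho$. This value is approached as $c\to\infty$.

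(4) If $\rho<(S_1/S)^2$, then (3.5) shows that monotone rules cannot approach the exponent $\kappa_*$. The retention must rise and fall a number of times at least proportional to $\log(1/V^*)$. The periodic rules constructed in Section 7 need no more than this order.

(5) The results concern stationary strategies. We make no claim about strategies that depend on time or on the past.

## 4. Analysis of risk on the model

For a stationary strategy put $\Lambda(\lambda)=-\log\mathbf E_be^{-\lambda\tau}$. Markov's inequality gives
$$\psi(T;u,b)\le e^{\lambda T-\Lambda(\lambda)}. \tag{4.1}$$
The first result of this section is a converse that is uniform over strategies. Both proofs in this section use lemmas stated in Section 6.

**Theorem 4.1.** *For every stationary strategy and $T>0$ there is $\lambda>0$ such that*
$$\psi(T;u,b)\ge\tfrac34\exp\big\{\lambda T-\Lambda(\lambda)-4\sqrt{\Lambda(\lambda)}\big\}. \tag{4.2}$$
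*For this $\lambda$ and every $\eta>0$,*
$$\lambda T-\log\psi(T;u,b)\le(1+\eta)\Lambda(\lambda)+4/\eta+1. \tag{4.3}$$

*Proof.* By Lemma 6.3, $\Lambda(\lambda)=\sum_k\log(1+\lambda/\lambda_k)$. Under the law $\mathbf P^\lambda$ with density $e^{\Lambda(\lambda)-\lambda\tau}$, the variable $\lambda\tau$ has mean
$$n=\lambda\Lambda'(\lambda)=\sum_k\frac{\lambda}{\lambda+\lambda_k}\le\Lambda(\lambda)$$
and variance $\sum_k\lambda^2/(\lambda+\lambda_k)^2\le n$.

The continuous function $\Lambda'(\lambda)+2\sqrt{\Lambda'(\lambda)/\lambda}$ decreases from $\infty$ to $0$. Choose $\lambda$ where it equals $T$, so that $\lambda T=n+2\sqrt n$. Chebyshev's inequality gives
$$\mathbf P^\lambda(\lambda T-4\sqrt n\le\lambda\tau\le\lambda T)\ge\tfrac34 .$$
Undoing the change of measure yields (4.2). Then (4.3) follows from $4\sqrt\Lambda\le\eta\Lambda+4/\eta$. ∎

The second result turns an inequality between the numbers $B_\lambda$ into an ordering of ruin probabilities.

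**Theorem 4.2.** *For $c>0$ and $\eta\in(0,1]$ there is $K$ with the following property. If a profile $u$ on $[0,b]$ and a number $b'$ satisfy*
$$(b'-K)\,j_1(\lambda)/\sigma\ge(1+\eta)B_\lambda(u)\qquad\text{for all }\lambda>0, \tag{4.4}$$
*then $\psi(T;U^*,b')\le\psi(T;u,b)$ for all $T>0$.*

*Proof.* Take $K\ge x_2+2$, and put $b_1=b'-x_2\ge2$ and $K'=2S_1(K-x_2)/\sigma$. The constants $C$ below do not depend on $K$.

Under $(U^*,b')$ the reserve must reach $x_2$ before ruin. The time this takes from $b'$ has the law of the ruin time $\tau_1$ of the strategy $(1,b_1)$ started at $b_1$. Let $\Lambda_1$ and $\Gamma_1$ refer to that strategy. By (4.4) and (2.4),
$$b_1j_1(\lambda)/\sigma\ge(1+\eta)B_\lambda(u)+K'. \tag{4.5}$$
Letting $\lambda\to0$ gives $\Gamma_1\ge\Gamma+K'$. It suffices to show that $\mathbf P(\tau_1\le T)\le\psi:=\psi(T;u,b)$.

*Case $\psi\le1/2$.* Take $\lambda$ from Theorem 4.1. Then $\Lambda+4\sqrt\Lambda\ge\log(3/2)$, so $\Lambda(\lambda)\ge1/200$. The upper bound in (6.2) therefore gives
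$$\Lambda(\lambda)\le B_\lambda(u)+\log(\lambda\wedge1)+C.$$
Since $\log(\lambda\wedge1)\le0$, the lower bound in (6.2) and (4.5) give
$$\Lambda_1(\lambda)\ge(1+\eta)\big(B_\lambda(u)+\log(\lambda\wedge1)\big)+K'-C\ge(1+\eta)\Lambda(\lambda)+K'-C .$$
For $K$ large, (4.3) now shows that $\Lambda_1(\lambda)\ge\lambda T-\log\psi$. Apply (4.1) to $\tau_1$.

*Case $\psi>1/2$.* The law of $\tau$ is continuous, so it has a median $t_0<T$. Letting $\lambda\to0$ in (6.2) gives $\mathbf E_b\tau\le Ce^\Gamma$. Hence $t_0\le2\mathbf E_b\tau\le Ce^\Gamma$.

A path from $b$ visits every lower level before ruin, so $\mathbf P_z(\tau>t_0)\le1/2$ for all $z\le b$. By the Markov property,
$$1-\psi\le2^{-\lfloor T/t_0\rfloor}\le 2^{-T/(2t_0)}\le\exp(-Te^{-\Gamma}/C).$$
Now apply Lemma 6.3 to $(1,b_1)$ with $f(z)=z\wedge1$. Its smallest rate satisfies $\lambda_1\le Ce^{-\Gamma_1}$, so
$$\mathbf P(\tau_1>T)\ge e^{-\lambda_1T}\ge\exp(-Ce^{-K'}Te^{-\Gamma}).$$
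For $K$ large this is at least $1-\psi$. ∎

## 5. Numerical examples

The values below are evaluations of the formulas in Section 3.

**Example 5.1.** Take the data of [9, Example 5.1]: $\mu=2$, $\sigma^2=50$, $l=0.5$, $a=0.1$, $\delta=0.01$. Then $\hat p=0.5$, $\sigma S=1.93$ and $\sigma S_1=1.89$. Thus $(S_1/S)^2\approx0.959$ and $\kappa_*=\rho=2\sqrt2/3\approx0.943$, so layering determines the exponent. At the discount rate $c=0.05$ used there, Theorem 3.2(iii) gives $0.942<\kappa(c)<0.967$. In particular $V/V^*$ is unbounded over $(T,\varepsilon)$ for these data.

**Example 5.2.** Lower the floor in Example 5.1 to $l=0.04$. Then $(S_1/S)^2\approx0.952$, while $\kappa_*=5/13\approx0.385$. Monotone rules never earn more than $C(V^*)^{0.95}$. For large $c$, periodic rules earn more than $(V^*)^{0.39}$ along a suitable family of constraints with $V^*\to0$.

**Example 5.3.** Take $\mu=2$, $l=0.5$, $a=0.5$ and $p=0.5$. Then $S_1/S=11/12$ and $\kappa_*=121/144\approx0.840<\rho$. With this heavier charge, constant retention determines the exponent.

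## 6. Properties of the return and the ruin probability

The lemmas of this section are proved in the appendix. Put
$$\alpha_\lambda=\sqrt{\gamma^2/4+2\lambda q^2}-\gamma/2,\qquad \beta_\lambda=\alpha_\lambda+\gamma .$$
Then (2.3) reads $w'=(\alpha_\lambda-w)(w+\beta_\lambda)$.

**Lemma 6.1.** *Let $q,\gamma$ be any positive Borel functions on $[0,b]$, bounded and bounded away from zero.*

*(a) Equation (2.3) has exactly one positive solution. It lies between $\inf\alpha_\lambda$ and $\sup\alpha_\lambda$, and*
$$B_\lambda=2\lambda\int_0^b q^2/w_\lambda. \tag{6.1}$$

*(b) $A_\lambda$ is nondecreasing in $\lambda$. Increasing $\gamma$ with $q$ fixed does not increase $A_\lambda$ and does not decrease $B_\lambda$.*

*(c) Repeating a profile $n$ times multiplies $A_\lambda$ and $B_\lambda$ by $n$. Both are continuous under a.e. convergence of profiles on $[0,b]$.*

**Lemma 6.2.** *For all profiles and all $\lambda>0$,*
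$$C^{-1}(\lambda\wedge1)e^{B_\lambda}\le e^{\Lambda(\lambda)}\le1+C(\lambda\wedge1)e^{B_\lambda}, \tag{6.2}$$
$$C^{-1}e^{-A_c}\le J(x;u,b)\le Ce^{-A_c}, \tag{6.3}$$
*where the lower bounds require $b\ge1$ and $b\ge\max(x,1)$ respectively. In (6.2), $C$ depends only on the model.*

By (4.1) and (6.2), every sufficiently high barrier is feasible. Hence $V^*>0$.

**Lemma 6.3.** *Under $\mathbf P_b$, the time $\tau$ is distributed as a sum of independent exponential variables with rates $0<\lambda_1\le\lambda_2\le\cdots$, where $\sum1/\lambda_k<\infty$. With $\Gamma(z)=\int_0^z\gamma$, every nonzero Lipschitz $f$ with $f(0)=0$ satisfies*
$$\lambda_1\le\frac{\int_0^be^{\Gamma(z)}f'(z)^2\,dz}{2\int_0^be^{\Gamma(z)}q(z)^2f(z)^2\,dz}.$$

**Lemma 6.4.** *For every profile and $\lambda>0$,*
$$\Big|A_\lambda-\int_0^b\alpha_\lambda\Big|=\Big|B_\lambda-\int_0^b\beta_\lambda\Big|\le2\operatorname{Var}(\log u).$$

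The last lemma is where the constant $\rho$ enters.

**Lemma 6.5.** *Let $q=1/(\sigma u)$ for a profile $u$, and replace $\gamma$ by $2Sq$. Define $t_\lambda>0$ by $A_\lambda=y\,i(t_\lambda)$, so that $B_\lambda=y\,j(t_\lambda)$. Then $t_\lambda$ is nondecreasing, $t_\lambda/\lambda$ is nonincreasing, and*
$$\lambda\le t_\lambda\le\lambda/\rho^2 .$$

## 7. Proof of main result

We first bound the trade-off between safety and return.

**Theorem 7.1.** *Put $\ell=\max\{\lambda,\min(c,\lambda/\rho^2)\}$. Every profile satisfies*
$$A_c\ge y\,i(c),\qquad \frac{B_\lambda}{A_c}\le\frac{j(\ell)}{i(c)} .$$
*Consequently*
$$\Theta(u,\lambda)\ge\frac{j_1(\lambda)\,j_1(c)}{j(\ell)\,j(c)}. \tag{7.1}$$

*Proof.* Since $\gamma\le2Sq$, Lemma 6.1(b) allows us to replace $\gamma$ by $2Sq$. Lemma 6.5 then gives the first inequality, and $B_\lambda/A_c=j(t_\lambda)/i(t_c)$. There are three cases.

If $\lambda\ge c$, put $k=t_c/c\ge1$. Then $t_\lambda\le k\lambda$, so $j(t_\lambda)\le\sqrt k\,j(\lambda)$. Also $i(t_c)=2kc/j(kc)\ge\sqrt k\,i(c)$.

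If $\lambda<c$ and $t_\lambda\le c$, then $t_\lambda\le\ell$ and $t_c\ge c$.

If $\lambda<c$ and $t_\lambda>c$, then $\ell=c$. Since $t_\lambda\le t_c$ and $j/i=1+2S/i$ is decreasing, the ratio is at most $j(t_c)/i(t_c)\le j(c)/i(c)$.

In each case the second inequality follows. Finally, (7.1) follows from (2.4). ∎

We also record two estimates for $U^*$ on $[0,b]$. This profile is monotone and equals $1$ beyond $x_2$. Lemma 6.4 and (2.4) therefore give, uniformly in $b$ and $\lambda$,
$$|A_c(U^*)-b\,i_1(c)/\sigma|\le C,\qquad B_\lambda(U^*)\le(b+C)\,j_1(\lambda)/\sigma. \tag{7.2}$$

**Proof of Theorem 3.2(i).** Choose $\eta\in(0,1]$ with $(1+\eta)\vartheta\le\kappa(c)$. Take $K\ge\max(b_0,x,1)$ as in Theorem 4.2. Given $(u,b)$, set
$$b'=K+\frac{\sigma A_c(u)}{\vartheta\, i_1(c)}. \tag{7.3}$$
Definition (2.5) gives (4.4), so the ruin probabilities are ordered as claimed. By (6.3) and (7.2),
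$$J(x;U^*,b')\ge C^{-1}e^{-A_c(u)/\vartheta}\ge C^{-1}J(x;u,b)^{1/\vartheta}.$$
If $(u,b)$ is feasible, so is $(U^*,b')$. Taking suprema gives (3.2) with exponent $\vartheta$. ∎

**Proof of Theorem 3.2(ii).** Choose a profile $u$ on some $[0,h]$ and $\lambda_0>0$ with $\vartheta_0:=\Theta(u,\lambda_0)<\vartheta$. By periodic mollification and Lemma 6.1(c), we may assume that $u$ extends to a smooth $h$-periodic function.

Put $r=j_1(\lambda_0)^2/2$ and $\varepsilon=e^{-rT}$. Since $\lambda=j_1(\lambda)^2/2-S_1j_1(\lambda)$, the function
$$\frac{r+\lambda}{j_1(\lambda)}=\frac r{j_1(\lambda)}+\frac{j_1(\lambda)}2-S_1$$
is smallest at $\lambda_0$. Call its minimum $e_0>0$.

Fix $\eta>0$ with $(1+\eta)\vartheta_0<\vartheta$. Suppose that $(U^*,b)$ is feasible. By (4.3), (6.2) and (7.2), some $\lambda>0$ satisfies
$$(r+\lambda)T\le(1+\eta)(b+C)\,j_1(\lambda)/\sigma .$$
Hence $b\ge\sigma e_0T/(1+\eta)-C$. By (6.3) and (7.2),
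$$V^*\le C\exp\{-i_1(c)e_0T/(1+\eta)\}. \tag{7.4}$$

Now use the periodic rule with barrier $nh\ge\max(x,1)$. By (4.1), (6.2) and Lemma 6.1(c), its ruin probability is at most $\exp\{C+\lambda_0T-nB_{\lambda_0}(u)\}$. For large $T$ it is therefore feasible with
$$n=\big\lceil\big((r+\lambda_0)T+C\big)/B_{\lambda_0}(u)\big\rceil .$$
Then (6.3) gives
$$V\ge C^{-1}e^{-nA_c(u)}\ge C^{-1}\exp\{-\vartheta_0\,i_1(c)e_0T\}.$$
Together with (7.4), this proves (3.3). It also shows that $n=O(\log(1/V^*))$. ∎

**Proof of Theorem 3.2(iii).**

*Step 1: the strict lower bound.* Put $M=1/\kappa_*>1$. Since $S_1\ge S/\sqrt M$, we have $j_1(\lambda)\ge j(M\lambda)/\sqrt M$. So (7.1) gives
$$\Theta(u,\lambda)\ge\kappa_*\,\frac{j(M\lambda)}{j(\ell)}\cdot\frac{j(Mc)}{j(c)} .$$
The function
$$\frac{t\,j'(t)}{j(t)}=\frac12\Big(1-\frac S{\sqrt{S^2+2t}}\Big)$$
is strictly increasing. Hence so is $\Phi(t)=j(Mt)/j(t)$.

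We claim that $j(\ell)/j(M\lambda)\le\Phi(c/M)$.

- If $\lambda\ge c$, then $\ell=\lambda$ and the left side is at most $1$.
- If $c/M^2\le\lambda<c$, then $\ell\le c$ and $M\lambda\ge c/M$.
- If $\lambda<c/M^2$, then $\ell\le\lambda/\rho^2\le M^2\lambda$. The left side is then at most $\Phi(M\lambda)\le\Phi(c/M)$.

Therefore $\kappa(c)\ge\kappa_*\,\Phi(c)/\Phi(c/M)>\kappa_*$.

*Step 2: constant retention.* For $u\equiv\hat p$ we have
$$\Theta(u,\lambda)=\frac{j_1(\lambda)j_1(c)}{j(\lambda)j(c)}.$$
Letting $\lambda\to0$ gives the stated upper bound on $\kappa(c)$. This bound tends to $(S_1/S)^2$ as $c\to0$ and to $S_1/S$ as $c\to\infty$.

*Step 3: layered retention.* On $[0,h]$ let $u=l$ up to the point $lh/(1+l)$, and let $u=1$ afterwards. Then
$$y=\frac{2h}{\sigma(1+l)},\qquad h\int_0^hq^2=\frac{h^2}{\sigma^2l}=\frac{y^2}{\rho^2}.$$
By (2.3), $(\log w_\lambda)'\ge-(w_\lambda+\gamma)$. Periodicity then gives $\max w_\lambda/\min w_\lambda\le e^{B_\lambda}$. Put $\zeta=\sqrt{2\lambda}\,y/\rho$. By (6.1),
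$$B_\lambda^2\ge A_\lambda B_\lambda=2\lambda\int_0^h w_\lambda\int_0^h\frac{q^2}{w_\lambda}\ge e^{-B_\lambda}\zeta^2 .$$
Considering $B_\lambda\le\zeta$ and $B_\lambda>\zeta$ separately, we get $B_\lambda\ge\zeta e^{-\zeta/2}$.

Since $\alpha_c\le\sqrt{2c}\,q$, Lemma 6.4 gives $A_c\le\sqrt{2c}\,y+2\log(1/l)$. Hence
$$\Theta(u,\lambda)\le\rho\,e^{\zeta/2}\,\frac{j_1(\lambda)}{\sqrt{2\lambda}}\,\frac{j_1(c)}{\sqrt{2c}}\Big(1+\frac{2\log(1/l)}{\sqrt{2c}\,y}\Big).$$
Choose $\lambda=c^{1/3}$ and $h=c^{-1/3}$. This gives $\kappa(c)\le\rho+O(c^{-1/6})$ as $c\to\infty$.

*Step 4: matching lower bounds for the limits.* Since $\ell\le\max(\lambda,c)$ and $j\ge2S$, we have $j(\ell)\le j(\lambda)j(c)/(2S)$. By (7.1) and (2.4),
$$\kappa(c)\ge\Big(\frac{S_1}S\Big)^2\frac{2S}{j(c)},$$
and the last factor tends to $1$ as $c\to0$.

Since $\ell\le\lambda/\rho^2$, we also have $j(\ell)\le\max\{1/\rho,S/S_1\}\,j_1(\lambda)$. Thus
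$$\kappa(c)\ge\min\Big\{\rho,\frac{S_1}S\Big\}\frac{j_1(c)}{j(c)},$$
and the last factor tends to $1$ as $c\to\infty$. ∎

**Proof of Theorem 3.1.** Since $\kappa_*<\kappa(c)$, part (i) follows from Theorem 3.2(i). The smaller of the two limits in Theorem 3.2(iii) is $\kappa_*$. So for $\vartheta>\kappa_*$ there is $c$ with $\kappa(c)<\vartheta$, and Theorem 3.2(ii) gives part (ii). ∎

**Proof of Theorem 3.3.** We may assume $\operatorname{Var}(u)<\infty$. Since $\beta_\lambda\le q\,j(\lambda)$, Lemma 6.4, Theorem 7.1 and (2.4) give
$$B_\lambda\le y\,j(\lambda)+\frac2l\operatorname{Var}(u)\le\Big(\frac S{S_1}\Big)^2\frac{j_1(\lambda)}{i_1(c)}A_c+\frac2l\operatorname{Var}(u).$$
Choose $\eta\in(0,1]$ with $(1+\eta)\vartheta\le(S_1/S)^2$. Add $2\sigma\operatorname{Var}(u)/(lS_1)$ to the barrier (7.3). Then (4.4) holds, because $j_1\ge2S_1$. The proof of Theorem 3.2(i) now gives (3.4).

For (3.5), apply (3.4) with an exponent strictly between $\vartheta$ and $(S_1/S)^2$, and take logarithms. ∎

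## 8. Appendix

Integrals without limits are over $[0,b]$. Functions are extended periodically where needed.

**Proof of Lemma 6.1.** (a) The interval $[\inf\alpha_\lambda,\sup\alpha_\lambda]$ is forward invariant for $w'=(\alpha_\lambda-w)(w+\beta_\lambda)$. The continuous map $w(0)\mapsto w(b)$ therefore has a fixed point in it. Dividing (2.3) by $w$ and integrating gives (6.1). Uniqueness is proved together with (b).

(b) Let $w,\tilde w$ be positive periodic solutions for $(\lambda,\gamma)$ and $(\tilde\lambda,\tilde\gamma)$, where $\tilde\lambda\le\lambda$ and $\tilde\gamma\ge\gamma$. Then $\Delta=w-\tilde w$ satisfies
$$\Delta'+(\gamma+w+\tilde w)\Delta=2(\lambda-\tilde\lambda)q^2+(\tilde\gamma-\gamma)\tilde w\ge0 .$$
An integrating factor and periodicity give $\Delta\ge0$. This proves uniqueness and the claims about $A_\lambda$. The claim about $B_\lambda$ follows from (6.1).

(c) The first claim follows from uniqueness. If profiles converge a.e., their solutions are uniformly Lipschitz and lie in a fixed compact subset of $(0,\infty)$. Every subsequential limit solves the limiting equation, so uniqueness gives convergence. ∎

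**Proof of Lemma 6.2.** The generator of the reserve is $f\mapsto(f''+\gamma f')/(2q^2)$. Let $H_\lambda$ and $\chi_\lambda$ solve
$$f''+\gamma f'=2\lambda q^2f,$$
with $H_\lambda(0)=0$, $H_\lambda'(0)=1$ and $\chi_\lambda(b)=1$, $\chi_\lambda'(b)=0$. They have Lipschitz derivatives, so the generalized Itô formula applies. It gives
$$J(x;u,b)=\frac{H_c(x)}{H_c'(b)}\quad(x\le b),\qquad \mathbf E_be^{-\lambda\tau}=\frac1{\chi_\lambda(0)} .$$
The Wronskian $e^{\Gamma(z)}(H_\lambda'\chi_\lambda-H_\lambda\chi_\lambda')$ is constant. Hence
$$e^{\Lambda(\lambda)}=e^{\Gamma}H_\lambda'(b). \tag{8.1}$$

Put $\phi(z)=\exp\{-\int_0^z(2w_\lambda+\gamma)\}$. The function $\exp\int_0^zw_\lambda$ solves the same linear equation, and reduction of order gives
$$H_\lambda(z)=e^{\int_0^zw_\lambda}\int_0^z\phi,\qquad H_\lambda'(b)=e^{A_\lambda}\Big(w_\lambda(b)\int\phi+\phi(b)\Big).$$
Therefore
$$e^{\Lambda(\lambda)}=e^{B_\lambda}\,w_\lambda(b)\int\phi+e^{-A_\lambda}.$$
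By Lemma 6.1(a), $w_\lambda$ is comparable to $\lambda/\sqrt{1+\lambda}$ and $2w_\lambda+\gamma$ is comparable to $\sqrt{1+\lambda}$, with constants depending only on the model. Thus $w_\lambda(b)\int\phi$ is at most $C(\lambda\wedge1)$, and it is at least $C^{-1}(\lambda\wedge1)$ if $b\ge1$. This proves (6.2).

For $b\ge\max(x,1)$, the same formulas show that $H_c(x)$ and $e^{-A_c}H_c'(b)$ lie between positive constants. This proves (6.3) in that case. For smaller $b$ we have $A_c\le C$, $H_c\le C$ on $[0,b]$, and $H_c'(b)\ge\phi(b)\ge C^{-1}$. So $J\le x+C\le Ce^{-A_c}$. ∎

**Proof of Lemma 6.3.** The right side of (8.1) is an entire function of $\lambda$ and equals $1$ at $\lambda=0$. By Gronwall's inequality its order is at most $1/2$.

Its zeros are the numbers $-\nu$, where $\nu$ is an eigenvalue of the regular Sturm–Liouville problem
$$-(e^{\Gamma(z)}f')'=2\nu\,e^{\Gamma(z)}q^2f,\qquad f(0)=f'(b)=0 .$$
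These eigenvalues are positive. Hadamard's theorem gives $e^{\Lambda(\lambda)}=\prod_k(1+\lambda/\lambda_k)$ with $\sum1/\lambda_k<\infty$, which identifies the law of $\tau$. The bound on $\lambda_1$ is Rayleigh's principle. ∎

**Proof of Lemma 6.4.** Assume $\operatorname{Var}(\log u)<\infty$ and drop the index $\lambda$. The differential equation gives
$$\int(w-\alpha)=-\int\frac{w'}{w+\beta}.$$
As a function of the retention $v$,
$$\beta=\frac{s(v)+\sqrt{s(v)^2+2\lambda}}{\sigma v}.$$
By (2.2), $|d\log\beta/d\log v|\le2$. So the variation of $\log\beta$ over a full period, including the jump at the endpoint, is at most $4\operatorname{Var}(\log u)$.

Let $\log\beta_n$ be periodic mollifications of $\log\beta$. Since $\log(w+\beta_n)$ is periodic,
$$\Big|\int\frac{w'}{w+\beta_n}\Big|=\Big|\int\frac{\beta_n}{w+\beta_n}(\log\beta_n)'\Big|\le\frac12\int|(\log\beta_n)'|\le2\operatorname{Var}(\log u).$$
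The first inequality uses $0\le\beta_n/(w+\beta_n)\le1$ and $\int(\log\beta_n)'=0$. Dominated convergence finishes the proof. ∎

**Proof of Lemma 6.5.** Here $\Gamma=2Sy$, and
$$2y^2t_\lambda=A_\lambda B_\lambda=(A_\lambda+Sy)^2-S^2y^2 .$$
Lemma 6.1(b) shows that $t_\lambda$ is nondecreasing. By (6.1) and the Cauchy–Schwarz inequality, $A_\lambda B_\lambda\ge2\lambda y^2$. Hence $t_\lambda\ge\lambda$.

*A variational inequality.* For a positive periodic Lipschitz function $G$ put $D=G'-\gamma G$ and
$$P=\int\frac1{4G},\qquad Q=\int\frac{D^2}{4G},\qquad N=2\int q^2G .$$
We have $\int D/G=-2Sy$, so $4PQ\ge S^2y^2$ by Cauchy–Schwarz. For $k>0$, equation (2.3) gives
$$kw_\lambda+(Gw_\lambda)'=2\lambda q^2G+(k+D)w_\lambda-Gw_\lambda^2\le2\lambda q^2G+\frac{(k+D)^2}{4G}.$$
Integrating and dividing by $k$, we obtain
$$A_\lambda+Sy\le kP+\frac{Q+\lambda N}k .$$
Minimizing over $k$ and squaring yields
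$$2y^2\,\frac{t_\lambda}\lambda\le\frac{4PQ-S^2y^2}\lambda+4PN. \tag{8.2}$$

*Monotonicity of $t_\lambda/\lambda$.* For $\nu\ge0$, with $w_0=0$, let
$$G_\nu(z)=\int_z^\infty\exp\Big\{-\int_z^t(2w_\nu+\gamma)\Big\}\,dt .$$
This function is positive, periodic and Lipschitz, and it has $1+D=2G_\nu w_\nu$. For $\lambda=\nu>0$ and $k=1$, the pointwise inequality above is therefore an equality. Thus (8.2) with $G=G_\nu$ is an equality at $\lambda=\nu$. Its right side is nonincreasing in $\lambda$, so $t_\lambda/\lambda\le t_\nu/\nu$ for $\lambda\ge\nu$.

*The upper bound.* Take $G=G_0$. Then $D=-1$ and $P=Q=Sy/2$. With $F=2SG_0$, inequality (8.2) becomes
$$\frac{t_\lambda}\lambda\le\frac1y\int q^2F .$$
We have $F'=2S(qF-1)$. Multiplying by $F$ and integrating over a period gives $\int F=\int qF^2$.

Since $1/q\in[\sigma l,\sigma]$, we have $(1-\sigma lq)(\sigma q-1)\ge0$, that is,
$$\sigma^2l\,q^2\le\sigma(1+l)q-1 .$$
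Multiply by $F$ and integrate:
$$\sigma^2l\int q^2F\le\sigma(1+l)\int qF-\int F=\int qF\big(\sigma(1+l)-F\big)\le\frac{\sigma^2(1+l)^2}4\,y .$$
Hence $t_\lambda/\lambda\le(1+l)^2/(4l)=\rho^{-2}$. ∎
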